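# Exact Limits of Sufficient Variable Screening for Hidden Pairs in Right Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sufficient variable screening searches for marginally invisible predictors by measuring the dependence between each predictor and all remaining data. We determine how far this approach can go when the $p$ predictors are independent and symmetric, censoring is independent, and the survival time depends on the product of the signs of two predictors. We consider all procedures that threshold a statistic of fixed order $r\ge2$ in the candidate predictor and keep, on average, at most $d=o(p)$ predictors when none is active. Kernels and weights may be learned arbitrarily from the remaining data. With $n$ subjects, the best worst-case probability of retaining the pair is

$$\min\Big\{1,\ \frac{(nI)^r}{2\,r!\,p\log(p/d)}\Big\}+o(1),$$

where $I$ is the chi-squared information in one censored observation. A procedure using the true score attains this value. Distance covariance and all Hilbert–Schmidt criteria have order two. In the same model, we find the exact cost of discarding censored subjects, and the order required when $\log p$ is a fractional power of $n$.

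*Key words and phrases:* Distance covariance; Feature screening; Lower bound; Polynomial threshold function; Right censoring.

## 1. Introduction

Since Fan and Lv (2008), screening has been a standard first step in ultrahigh-dimensional regression. Most methods, including the distance correlation method of Li, Zhong and Zhu (2012), examine one predictor at a time, and so miss active predictors that are marginally independent of the response. Yang, Yin and Zhang (2019) proposed measuring the dependence between a predictor $X_\alpha$ and the whole vector $(Y,\mathbf X_{-\alpha})$. Yang, Yuan and Yin (preprint SS-2021-0250), hereafter YYY, carried this idea to right censored data. Under moment and minimum signal conditions, they state sure screening bounds that allow $\log p$ to grow as a power of $n$. They suggest two improvements: other kernels, chosen with regard to $p$ and $n$, and a better treatment of censoring than inverse probability weighting.

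Several limitations of kernel measures are known. Ramdas et al. (2015) demonstrated that their power decays with dimension. Zhu et al. (2020) showed that, in high dimension, the usual measures essentially capture componentwise linear dependence. Han and Shen (2021) derived an exact power formula for smooth radial kernels and Gaussian data. These results concern prescribed families of kernels. They do not cover learned kernels, such as those of Xu, Liu and Sutherland (2024), or statistics of higher order.

Low-degree calculations (Kunisky, Wein and Bandeira, 2019) do treat higher orders, but they compare only means and variances. Diakonikolas et al. (2025) showed that a thresholded polynomial can succeed where this comparison predicts failure, and they proved lower bounds for such tests in non-Gaussian component analysis. Another relative of our problem is the storage capacity of threshold units (Cover, 1965; Gardner, 1988). Barnfield et al. (2026) obtained a sharp capacity, with a logarithmic factor like ours, for bilinear scores of Gaussian vectors; see also Giorlandino, Goldt and Maillard (2026). Screening requires a bound for arbitrary polynomials of signs, whose tails need not resemble Gaussian tails.

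In this paper, we solve the resulting optimization problem for a hidden interacting pair among independent symmetric predictors, under independent censoring. For threshold procedures of any fixed order, with their size controlled when no predictor is active, we obtain the best sure screening probability up to $o(1)$. No moment, smoothness or positive definiteness condition is placed on the kernels. For example, with one statistic of order two per predictor and $d=n/\log n$, sure screening ends at $p\sim n^2I^2/(4\log n)$. To our knowledge, no such exact limit was known even for order two.

Section 2 describes the model and reviews the utilities of YYY. Section 3 defines the class of procedures and constructs an optimal member. Section 4 states the results, and Section 5 discusses their scope. The proofs are in the Appendix.

## 2. Preliminaries and Review of Censored Utilities

### 2.1 Some preliminaries

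Let $Y$ be the survival time, $C$ the censoring time, $T=\min(Y,C)$ and $\delta=\mathbf 1(Y<C)$. We observe $n$ independent copies of $(\mathbf X,T,\delta)$, and call $(T_i,\delta_i)$ the outcome of subject $i$. Write $\xi_\alpha=\operatorname{sign}(X_\alpha)$.

Fix two distributions $F_+$ and $F_-$ on $(0,\infty)$. For $\alpha\ne\beta$, let $P_{\alpha\beta}$ be the model in which

$$Y\mid\mathbf X\sim F_+\ \text{ if }\xi_\alpha\xi_\beta=1,\qquad Y\mid\mathbf X\sim F_-\ \text{ if }\xi_\alpha\xi_\beta=-1 .$$

Under $P_0$, $Y$ is independent of $\mathbf X$ and has distribution $F=(F_++F_-)/2$. We use the following conditions.

(C1): $X_1,\dots,X_p$ are independent, symmetric about zero, and have no atom at zero.

(C2): $C$ is independent of $(\mathbf X,Y)$. The distributions $F_\pm$ and that of $C$ do not change with $n$. The laws $\nu_+$ and $\nu_-$ of $(T,\delta)$ induced by $F_+$ and $F_-$ are different.

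Under $P_{\alpha\beta}$, the active set is $\{\alpha,\beta\}$, and every predictor is marginally independent of $Y$. Condition (C1) allows Gaussian predictors. For uniform $\pm1$ predictors, every model with exactly two active predictors, both marginally independent of $Y$, has this form. One example is the Cox model with hazard $h_0(t)\exp(cX_\alpha X_\beta)$.

Put $\nu=(\nu_++\nu_-)/2$, and define the score $\theta\in[-1,1]$ by $d\nu_\pm=(1\pm\theta)\,d\nu$. With $\theta_i=\theta(T_i,\delta_i)$, the likelihood ratio of the sample is

$$\frac{dP_{\alpha\beta}}{dP_0}=\prod_{i=1}^n(1+\theta_i\xi_{i\alpha}\xi_{i\beta}).\tag{2.1}$$

The information in one observation, and its uncensored part, are

$$I=E_0\{\theta(T,\delta)^2\}>0,\qquad I_1=E_0\{\delta\,\theta(T,\delta)^2\}.$$

### 2.2 Review of the censored utilities

The marginal and one-stage utilities of YYY are squared distance correlations of $X_\alpha$ with $T$ and with $(T,\mathbf X_{-\alpha})$, respectively. Their two-stage utility averages, over slices of $T$, the squared distance correlation of $X_\alpha$ with $\mathbf X_{-\alpha}$. We consider the implemented versions, which use the unconditional Kaplan–Meier weights $\delta_i/\widehat G(T_i)$. Every numerator then has the form

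$$\sum_{i,j}b_{ij}\,|X_{i\alpha}-X_{j\alpha}|,\tag{2.2}$$

where the $b_{ij}$ depend only on the outcomes and the other predictors. A Hilbert–Schmidt independence criterion (HSIC) changes the $b_{ij}$ and replaces the absolute difference by another function of two arguments.

## 3. Screening Procedures of Order $r$ for Right Censored Data

### 3.1 A general class of procedures

Let $\mathcal Z_\alpha$ consist of all outcomes, all observations of $\mathbf X_{-\alpha}$, and any auxiliary randomness.

**Definition 1.** *A statistic has order $r$ in $X_\alpha$ if it can be written as*

$$Q=\sum_{A\subseteq\{1,\dots,n\},\ |A|\le r}h_A\{(X_{i\alpha})_{i\in A};\mathcal Z_\alpha\}$$

*for real measurable functions $h_A$. A $J$-stage procedure of order $r$ assigns $J$ such statistics to each $\alpha$, and puts $\alpha$ in $\widehat{\mathcal D}$ if and only if at least one of them is positive. It has size $d$ if $E_0|\widehat{\mathcal D}|\le d$.*

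Thresholds are absorbed in $h_\emptyset$. The $h_A$ may depend on $n$, $p$, $\alpha$ and the distributions in Section 2.1. Every U- or V-statistic of degree $r$ has order $r$. The statistic (2.2) has order two, however its weights, slices and kernels are learned from $\mathcal Z_\alpha$. Our target is

$$\pi_{r,J}=\sup\ \min_{\alpha\ne\beta}P_{\alpha\beta}\big(\{\alpha,\beta\}\subseteq\widehat{\mathcal D}\big),$$

where the supremum is over all $J$-stage procedures of order $r$ and size $d$.

We also consider two variants. A statistic is *complete-case* if it uses $\mathbf X_{i,-\alpha}$ only for subjects with $\delta_i=1$, as the weighted numerators above do. Restricting the supremum to such statistics defines $\pi^{\rm cc}_{r,J}$. To accommodate normalization, we may instead allow statistics

$$\omega_1Q_1+\dots+\omega_SQ_S,\tag{3.1}$$

where each $Q_s$ has order $r$ and each $\omega_s$ is any function of the outcomes and $(X_{i\alpha})_{i\le n}$. This defines $\pi^{(S)}_{r,J}\ge\pi_{r,J}$. Each utility in Section 2.2, minus a constant threshold, has the form (3.1) with $r=2$ and $S$ at most one more than the number of slices.

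### 3.2 A procedure that attains the limit

Let $e_r$ denote the elementary symmetric polynomial of degree $r$ in $n$ variables. Given $b\in(0,1]$, proceed as follows.

1. Draw independent uniform variables $W_{\alpha\beta}=W_{\beta\alpha}$ on $(0,1)$. For $j\le J$, let $\mathcal N_{\alpha,j}=\{\beta\ne\alpha:(j-1)b/J<W_{\alpha\beta}\le jb/J\}$.
2. Compute
$$U_{\alpha,j}=\sum_{\beta\in\mathcal N_{\alpha,j}}e_r(\theta_1\xi_{1\alpha}\xi_{1\beta},\dots,\theta_n\xi_{n\alpha}\xi_{n\beta}).$$
3. Let $t_{\alpha,j}$ be the smallest $t$ for which at most a fraction $d/(Jp)$ of the $2^n$ possible values of $(\xi_{i\alpha})_{i\le n}$ give $U_{\alpha,j}>t$. Retain $\alpha$ if $U_{\alpha,j}>t_{\alpha,j}$ for some $j$.

This procedure has order $r$ and size $d$. For $r=2$, it uses a weighted linear kernel on the signs. Its statistic is a weighted version of the Hebbian energy used for familiarity detection (Bogacz, Brown and Giraud-Carrier, 2001).

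## 4. Theoretical Properties

All limits are taken as $n\to\infty$. One further condition requires screening to reduce the dimension.

(C3): $d\ge1$ and $p/d\to\infty$.

**Theorem 1.** *Fix $r\ge2$ and $J\ge1$. Under (C1)–(C3),*

$$\pi_{r,J}=\min\Big\{1,\ \frac{J(nI)^r}{2\,r!\,p\log(p/d)}\Big\}+o(1).\tag{4.1}$$

Thus one statistic can watch about $(nI)^r/\{2\,r!\log(p/d)\}$ possible partners of the candidate. When there are more, it is optimal to choose that many at random and ignore the rest. The next result gives the cost of dropping censored subjects.

**Theorem 2.** *Under the conditions of Theorem 1, if $I_1>0$, then $\pi^{\rm cc}_{r,J}$ satisfies (4.1) with $I_1$ in place of $I$. Furthermore, if $C\le t_0$ almost surely and $P_0(Y\ge t_0)=\tau\in(0,1)$, then*

$$\tau I\le I_1\le I.\tag{4.2}$$

*For every $\tau$, the lower bound is attained by some model with $C=t_0$.*

Using the censored subjects therefore multiplies the attainable value of $p\log(p/d)$ by exactly $(I/I_1)^r$, which is at most $\tau^{-r}$. When $C=t_0$, $\tau$ is the censoring rate. Hence, under very heavy administrative censoring, the best complete-case procedure is nearly optimal.

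**Theorem 3.** *Under (C1) and (C2), there is an absolute constant $K$ such that, for all $n,r,J,S\ge1$ and $p\ge2$,*

$$\pi^{(S)}_{r,J}\le J\Big\{\frac dp+K\sqrt{\frac{SD_r}{p}}\Big\},\qquad D_r=\sum_{s\le r}\binom ns.\tag{4.3}$$

*Suppose also that (C3) holds and $\log p=n^{a+o(1)}$ with $0<a<1$. Put $r_*=\log p/\{(1-a)\log n\}$, and fix $J$, $S$ and $\epsilon\in(0,1)$. Then*

$$\pi^{(S)}_{r,J}\to0\ \text{ if }r\le(1-\epsilon)r_*,\qquad \pi_{r,1}\to1\ \text{ if }r\ge(1+\epsilon)r_* .$$

In particular, take the utilities of Section 2.2 with a fixed number of slices, and thresholds giving size $o(p)$. When $p/n^2\to\infty$, their worst-case probability of retaining the pair tends to zero. To reach the dimensions considered by YYY, the order must grow as a power of $n$.

The upper bound in Theorem 1 comes from a statement about the cube $\{\pm1\}^n$. Let $\mu_0$ be its uniform measure, and let $v_1,\dots,v_m$ be independent with law $\mu_0$. Given numbers $\theta_i\in[-1,1]$, let $\mu_j$ be the product measure with mean $y_j=(\theta_iv_{ji})_{i\le n}$, and put $\bar\mu=m^{-1}\sum_{j=1}^m\mu_j$. Write $N=(nI)^r/r!$.

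**Proposition 1.** *Fix $r\ge2$. Suppose that $n^{-1}\sum_i\theta_i^2\to I>0$, $\ell\to\infty$, $\ell=O(\log n)$, and $N/(2m\ell)\to\kappa\in(0,\infty)$. Then*

$$\sup\big\{\bar\mu(q>0):\ \deg q\le r,\ \mu_0(q>0)\le e^{-\ell}\big\}\le\kappa+o_P(1).$$

The polynomial $q$ is chosen after the $v_j$ are seen. A rare event $\{q>0\}$ need not lie many standard deviations from the mean of $q$, as $q=\varepsilon-n^{-1}(\sum_ix_i)^2$ shows. A second moment bound is therefore not enough. We split $q$ into a part with too few parameters to distinguish $\bar\mu$ from $\mu_0$, and a remainder that is either negligible or has Gaussian moderate deviations.

## 5. Discussion

In the hidden pair model, Theorems 1 and 2 determine what the two improvements suggested by YYY can achieve. The upper bounds on retention probability also hold for any larger family containing this model, so they constrain model-free guarantees. The attaining procedures use the true score, and we do not claim adaptation to an unknown score.

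The limits concern a class of procedures. By Hoeffding's inequality, scanning all pairs with the test $\sum_i\theta_i\xi_{i\alpha}\xi_{i\beta}>nI/2$ succeeds whenever $\log p=o(n)$. What fails is the use of boundedly many low-order statistics per predictor.

Our results cover threshold rules calibrated under $P_0$. They do not cover the rule that keeps the $d$ largest utilities, whose cutoff depends on the candidate's own column. For the normalized class (3.1) with fixed $r$, we prove (4.3) but not the exact constant.

## Appendix

### A.1 Notation and known results

We write $\mu(f)$ for an expectation. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\|\cdot\|_k$ refer to $L^2(\mu_0)$ and $L^k(\mu_0)$. Functions on the cube are identified with multilinear polynomials $f=\sum_A\hat f(A)x_A$, where $x_A=\prod_{i\in A}x_i$. Let $\mathcal P_r$ contain those of degree at most $r$, and $\mathcal H_r$ the homogeneous ones of degree $r$. For $f\in\mathcal P_r$, the partial derivatives satisfy $\sum_i\|\partial_if\|^2\le r\|f\|^2$. Unless stated otherwise, $K$ denotes constants depending only on $r$.

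For $g\in\mathcal H_r$ and $1\le s<r$, let $M_s$ be the matrix with entries $\hat g(A\cup B)\mathbf 1(A\cap B=\emptyset)$, where $|A|=s$ and $|B|=r-s$. Define

$$\|g\|_*=\max_{1\le s<r}\|M_s\|_{\rm op}.$$

Equivalently, $\|g\|_*$ is the maximum of $\langle g,ab\rangle$ over $1\le s<r$ and unit vectors $a\in\mathcal H_s$, $b\in\mathcal H_{r-s}$.

We use four known facts.

**(F1)** If $f\in\mathcal P_r$ and $k\ge2$, then $\|f\|_k\le(k-1)^{r/2}\|f\|$ (O'Donnell, 2014, Theorem 9.21).

**(F2)** Let $G$ be a standard Gaussian vector, and let $f\in\mathcal P_r$ be nonconstant. If $\max_i\|\partial_if\|^2\le\zeta\operatorname{Var}(f)$, the distribution functions of $f(x)$ and $f(G)$ differ by at most $K\zeta^{1/(8r)}$ (Mossel, O'Donnell and Oleszkiewicz, 2010, Theorem 2.1). Also, $\Pr(|f(G)|\le\eta\|f\|)\le K\eta^{1/r}$ (Carbery and Wright, 2001).

**(F3)** For a family of sets of VC dimension at most $V$, the expected uniform error of the empirical measure of $m$ i.i.d. points is at most $K\sqrt{V/m}$ (Vershynin, 2018, Theorem 8.3.23). If $\phi(w,x)$ is a polynomial of degree at most two in $w\in\mathbb R^D$ for each $x$, the sets $\{x:\phi(w,x)>0\}$ have VC dimension at most $KD$ (Anthony and Bartlett, 1999, Theorem 8.3). Both constants are absolute.

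**(F4)** A $k\times k$ matrix $Z$ of independent uniform signs satisfies $\Pr\{\|Z\|_{\rm op}>K(\sqrt k+u)\}\le2e^{-u^2}$ for $u>0$ (Vershynin, 2018, Theorem 4.4.5).

### A.2 Four lemmas

**Lemma 1.** *For fixed $\theta_1,\dots,\theta_n$ and a fixed family $\mathcal R$ of VC dimension at most $V$,*
$$E\sup_{R\in\mathcal R}|\bar\mu(R)-\mu_0(R)|\le K\sqrt{V/m},$$
*where $K$ is absolute.*

*Proof.* Given the $v_j$, draw one point from each $\mu_j$, independently. Unconditionally, these points are i.i.d. with law $\mu_0$. Their empirical measure has conditional expectation $\bar\mu$. Apply Jensen's inequality and (F3). ∎

The next proof borrows from Bandeira and van Handel (2016) the device of comparing trace moments with those of an i.i.d. matrix of another size.

**Lemma 2.** *Under the conditions of Proposition 1, uniformly over $f\in\mathcal P_r$,*
$$\bar\mu(f^2)\le\{1+o_P(1)\}\frac Nm\|f\|^2.$$

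*Proof.* The conditions give $m=o(n^r)$ and $n^r/m=O(\log n)$. For $0\le s\le r$, let $G^{(s)}$ be the Gram matrix of the vectors $(\prod_{i\in A}y_{ji})_{|A|=s}$, $j\le m$. Then $G^{(s)}_{jk}=e_s\{(\theta_i^2v_{ji}v_{ki})_i\}$, and all diagonal entries equal $\{1+o(1)\}(nI)^s/s!$. We claim that, for $1\le s\le r$, the off-diagonal part satisfies

$$E\|G^{(s)}_{\rm off}\|_{\rm op}\le K\max(m,\sqrt{mn^s})=o(N).\tag{A.1}$$

Partition $\{1,\dots,n\}$ into classes $R_1,\dots,R_s$, and color each $j\le m$ red or blue. Put

$$B_{jk}=\prod_{u=1}^s\sum_{i\in R_u}\theta_i^2v_{ji}v_{ki}$$

for $j$ red and $k$ blue, and $B_{jk}=0$ otherwise. Averaging $B$ over independent uniform choices of classes and colors gives $\{s!/(4s^s)\}G^{(s)}_{\rm off}$. It thus suffices to bound $E\|B\|_{\rm op}$ for each fixed choice.

Let $t=\lceil\log n\rceil$ and $w=m^{1/s}$, so that $t\le w$ for large $n$. Expand $E\operatorname{tr}(BB^\top)^t$ over sequences $j_1,\dots,j_{2t}$ of alternating colors. Each term factors over the $s$ classes. Each factor is nonnegative and at most the number of sequences $i_1,\dots,i_{2t}$ for which the bipartite closed walk $j_1i_1j_2\cdots j_{2t}i_{2t}j_1$ uses every edge an even number of times.

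Consecutive $j$'s differ, so every $i$ on such a walk occurs at least twice. Group the walks by their patterns of equal indices. For a pattern, let $a\le t$ and $b$ be the numbers of distinct $i$'s and $j$'s. Then

$$E\operatorname{tr}(BB^\top)^t\le\sum_{j\text{-patterns}}\Big(w^b\sum_{i\text{-patterns}}n^a\Big)^s\le\Big\{\max(1,n/w)^t\sum_{\text{patterns}}w^{a+b}\Big\}^s,$$

where only patterns of the walks just described are counted.

Let $Z$ be a random sign matrix of size $k=\lceil w\rceil+2t$. Each pattern has at least $w^{a+b}$ realizations with indices in $\{1,\dots,k\}$. By (F4), the last sum is therefore at most $E\operatorname{tr}(ZZ^\top)^{2t}\le k(Kw)^{2t}$. Since $k^{1/t}$ is bounded, taking $2t$-th roots proves (A.1).

Also, $\|G^{(0)}\|_{\rm op}=m=o(N)$. Hence $\|G^{(s)}\|_{\rm op}=o_P(N)$ for $s<r$, and $\|G^{(r)}\|_{\rm op}=\{1+o_P(1)\}N$. Thus $\sum_jf(y_j)^2$ is at most $\{1+o_P(1)\}N\|f\|^2$ uniformly on $\mathcal P_r$, and at most $o_P(N)\|f\|^2$ uniformly on $\mathcal P_{r-1}$.

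Finally, expanding $f$ about $y_j$ gives

$$\mu_j(f^2)=\sum_A(\partial_Af)(y_j)^2\prod_{i\in A}(1-\theta_i^2),\qquad \partial_A=\prod_{i\in A}\partial_i.$$

For $A\ne\emptyset$ we have $\partial_Af\in\mathcal P_{r-1}$, and $\sum_A\|\partial_Af\|^2\le2^r\|f\|^2$. Averaging over $j$ completes the proof. ∎

The following is a variant of the regularity lemma of Diakonikolas et al. (2014).

**Lemma 3.** *For each $r$ and $\gamma>0$, there are $h$ and $\eta>0$, independent of $n$, with the following property. Every $q\in\mathcal P_r$ admits a set $H$ of at most $h$ coordinates such that*
$$\mu_0(|q|<\eta\Lambda)\le\gamma,\qquad\text{where }\Lambda=\mu_0(q^2\mid x_H)^{1/2}.$$

*Proof.* Call $f$ regular if $\max_i\|\partial_if\|^2\le\zeta\|f\|^2$. If $\zeta$ and $\eta_0$ are small enough, every regular $f\in\mathcal P_r$ satisfies $\mu_0(|f|<\eta_0\|f\|)\le\gamma/3$. This follows from Chebyshev's inequality when $\operatorname{Var}(f)\le\sqrt\zeta\|f\|^2$, and from (F2) otherwise.

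Take any $f\in\mathcal P_r$ with $\|f\|=1$. Assign uniform random values $z$ to the $k$ coordinates with the largest $\|\partial_if\|$, or to all coordinates if there are fewer. Write $f_z$ for the restriction. Each remaining coordinate has $\|\partial_if\|^2\le r/k$. Summing over these coordinates, Jensen's inequality and (F1) give

$$E_z\sum_i\|\partial_if_z\|^4\le9^r\sum_i\|\partial_if\|^4\le9^rr^2/k.$$

Since $E_z\|f_z\|^2=1$ and $E_z\|f_z\|^4\le9^r$, the Paley–Zygmund inequality gives $\Pr(\|f_z\|^2\ge1/2)\ge9^{-r}/4$. For large enough $k=k(r,\zeta)$, $f_z$ is therefore regular with probability at least $9^{-r}/8$.

Apply this step to $q$, and repeat it on every irregular restriction. After a bounded number of rounds, we obtain a decision tree of bounded depth whose leaf polynomial $q_z$ is regular with probability at least $1-\gamma/3$. Let $H$ contain all coordinates appearing in the tree. Given a leaf, $\Lambda^2$ has mean $\|q_z\|^2$, so $\Lambda^2\le3\|q_z\|^2/\gamma$ except with probability at most $\gamma/3$. Take $\eta=\eta_0\sqrt{\gamma/3}$. ∎

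The last lemma is an approximate Cameron–Martin formula. It combines discrete integration by parts (Nourdin, Peccati and Reinert, 2010) with exponential tilting, in the spirit of Chen, Fang and Shao (2013).

**Lemma 4.** *Let $r\ge2$, and let $\lambda$ exceed a constant depending only on $r$. Suppose that $g\in\mathcal H_r$, $\|g\|=1$ and $\|g\|_*\le\lambda^{-3r-5}$. Then*

$$\mu_0(g>\lambda)\le4e^{-\lambda^2/2}.\tag{A.2}$$

*Moreover, for every $c>0$ and $f\in\mathcal P_r$ with $\|f\|\le1$,*

$$\mu_0\big(f+\lambda\langle f,g\rangle\ge c\big)\le e^{\lambda^2/2+\lambda^{3/2}}\mu_0(f>0)+K_c/\lambda,\tag{A.3}$$

*where $K_c$ depends only on $r$ and $c$.*

*Proof.* Put $\rho=\langle f,g\rangle$ and $\Gamma_f=r^{-1}\sum_i\partial_ig\,\partial_if$. Then

$$r\Gamma_f=\sum_{A,B}|A\cap B|\,\hat g(A)\hat f(B)\,x_{A\triangle B}.$$

The terms with $|A\cap B|=r$ sum to $r\rho$. For $1\le s<r$, those with $|A\cap B|=s$ sum to

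$$s\sum_{U\cap V=\emptyset}(M_{r-s}\mathsf F)_{U,V}\,x_{U\cup V},\qquad \mathsf F_{W,V}=\hat f(W\cup V)\mathbf 1(W\cap V=\emptyset),\quad |W|=s.$$

The Frobenius norm of $M_{r-s}\mathsf F$ is at most $2^{r/2}\|g\|_*$, and each monomial arises from at most $4^r$ pairs $(U,V)$. Hence $\|\Gamma_f-\rho\|\le K\|g\|_*$. Likewise $\|\Gamma_g-1\|\le K\|g\|_*$. Also, $\|\partial_ig\|\le\|g\|_*$, because $\|\partial_ig\|$ is the norm of a row of $M_1$. Define

$$R=|\Gamma_g-1|+|\Gamma_f-\rho|+\sum_i|\partial_ig|\{(\partial_ig)^2+(\partial_if)^2\}.$$

Hölder's inequality and (F1) give $\|R\|_k\le Kk^{3r/2}\|g\|_*$ for $k\ge2$. With $k=\lceil\lambda^2\rceil$, we get $\|\lambda^4R\|_k\le1/e$. Consequently,

$$\mu_0\{R\,\mathbf 1(R>\lambda^{-4})\}\le\lambda^{-4}e^{-\lambda^2}.\tag{A.4}$$

For $0\le t\le\lambda$, let

$$w_t(u)=\frac{e^{tu-t^2/2}}{1+e^{\lambda(u-t-\sqrt\lambda)}}.$$

Direct calculation gives

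$$\partial_tw_t=uw_t-w_t',\qquad |w_t'|\le\lambda w_t,\qquad|w_t''|\le2\lambda^2w_t,\qquad w_t\le e^{\lambda^2/2+\lambda^{3/2}}\le e^{\lambda^2}.$$

Let $\psi:\mathbb R\to[0,1]$ have two bounded continuous derivatives. Put

$$\Phi(u,y)=w_t(u)\,\psi\{y+(\lambda-t)\rho\},\qquad Z_\psi(t)=\mu_0\{\Phi(g,f)\}.$$

Then $Z_\psi'(t)=\mu_0(g\Phi-\Phi_u-\rho\Phi_y)$, with all functions evaluated at $(g,f)$. Since $rg=\sum_ix_i\partial_ig$,

$$\mu_0(g\Phi)=r^{-1}\sum_i\mu_0\big[\partial_ig\ \partial_i\{\Phi(g,f)\}\big],$$

where

$$\partial_i\{\Phi(g,f)\}=\tfrac12x_i\{\Phi(g,f)-\Phi(g-2x_i\partial_ig,\ f-2x_i\partial_if)\}.$$

In Taylor's formula, the first-order terms contribute $\mu_0(\Phi_u\Gamma_g+\Phi_y\Gamma_f)$. Bounding the remainder yields

$$|Z_\psi'(t)|\le K_\psi\lambda^2\mu_0(R\bar w),\qquad\bar w=\sup\{w_t(u):|u-g|\le2\max_i|\partial_ig|\}.$$

On $\{R\le\lambda^{-4}\}$ we have $\max_i|\partial_ig|\le1/\lambda$, so $\bar w\le e^2w_t(g)$. On the complement, use (A.4). This gives

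$$|Z_\psi'(t)|\le K_\psi\lambda^{-2}\{Z_1(t)+1\}.$$

Take first $\psi\equiv1$. Since $Z_1(0)\le1$, Grönwall's inequality shows that $Z_1\le2$ on $[0,\lambda]$. The function $w_\lambda$ is increasing and $w_\lambda(\lambda)\ge e^{\lambda^2/2}/2$, so (A.2) follows.

Now take $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[c,\infty)$. Then

$$|Z_\psi(\lambda)-Z_\psi(0)|\le K_c/\lambda,\qquad Z_\psi(\lambda)\le e^{\lambda^2/2+\lambda^{3/2}}\mu_0(f>0).$$

Chebyshev's inequality gives $\mu_0\{1-w_0(g)\}\le K/\lambda$. Hence $Z_\psi(0)\ge\mu_0(f+\lambda\rho\ge c)-K/\lambda$, which proves (A.3). ∎

### A.3 Proof of Proposition 1

Let $\mathcal R$ consist of the sets $\{\sum_{j\le\sqrt n}a_jb_j>0\}$ with $a_j,b_j\in\mathcal P_{r-1}$. By (F3), its VC dimension is $O(n^{r-1/2})=o(m)$. Lemma 1 gives

$$\sup_{R\in\mathcal R}|\bar\mu(R)-\mu_0(R)|=o_P(1).\tag{A.5}$$

Fix $\gamma\in(0,1/2)$, and put $\lambda^2=2(1-\gamma)\ell$. Let $q\in\mathcal P_r$ satisfy $\mu_0(q>0)\le e^{-\ell}$. All error terms below are uniform in $q$.

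*Step 1: decomposition.* Take $H$, $\eta$ and $\Lambda$ from Lemma 3. Let $q^\circ$ be the sum of the degree $r$ terms of $q$ that involve no coordinate in $H$. It is the degree $r$ part of every restriction of $q$ obtained by fixing $x_H$, so $\|q^\circ\|\le\Lambda$.

We remove products from $q^\circ$ greedily, as in the decomposition of De and Servedio (2014), working with the coordinates outside $H$. Start with $g=q^\circ$ and the subspace $\mathcal V=\{0\}$. Stop as soon as

$$\|g\|_*\le n^{-1/5}\|g\|\qquad\text{or}\qquad\|g\|\le\|q^\circ\|/n.\tag{A.6}$$

Otherwise, choose unit vectors $a,b$ attaining $\|g\|_*$, and add the degree $r$ part of $ab$ to $\mathcal V$. Then replace $g$ by the component of $q^\circ$ orthogonal to $\mathcal V$.

By (F1), $\|ab\|^2\le3^r$. Each step therefore multiplies $\|g\|^2$ by at most $1-3^{-r}n^{-2/5}$, and the process stops after $O(n^{2/5}\log n)$ steps. Put $\sigma=\|g\|$. By orthogonality, $\langle q^\circ,g\rangle=\sigma^2$ and $\sigma\le\|q^\circ\|$.

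Each product $ab$ differs from its degree $r$ part by an element of $\mathcal P_{r-1}$. Also, $q-q^\circ=a_0+\sum_{i\in H}x_ia_i$ with all $a_i\in\mathcal P_{r-1}$. For large $n$, it follows that $\{q-g>t\}\in\mathcal R$ for every real $t$.

*Step 2: passage from $\bar\mu$ to $\mu_0$.* We have

$$\bar\mu(q>0)\le\bar\mu\{g>(1-2\gamma)\lambda\sigma\}+\bar\mu\{q-g>-(1-2\gamma)\lambda\sigma\}.$$

Bound the first term by Markov's inequality and Lemma 2; it vanishes if $\sigma=0$. For the second, use (A.5) and $\mu_0(g<-\gamma\lambda\sigma)\le(\gamma\lambda)^{-2}$. This gives

$$\bar\mu(q>0)\le\frac{\kappa}{(1-\gamma)(1-2\gamma)^2}+\mu_0(\mathcal E)+o_P(1),\qquad\mathcal E=\{q>-(1-\gamma)\lambda\sigma\}.\tag{A.7}$$

*Step 3: the event $\mathcal E$.* On $\mathcal E\cap\{\lambda\sigma\le\eta\Lambda\}$, either $q>0$ or $|q|<\eta\Lambda$. This set has measure at most $e^{-\ell}+\gamma$.

Now fix a value of $x_H$ with $\lambda\sigma>\eta\Lambda$. Then $\Lambda\ge\sigma>0$, and $\sigma>\|q^\circ\|/n$ for large $n$. The first alternative in (A.6) must hold. Since $\lambda^2=O(\log n)$, Lemma 4 applies to $g/\sigma$.

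Let $f$ be the restriction of $q/\Lambda$. Then $\|f\|=1$ and $\langle f,g/\sigma\rangle=\sigma/\Lambda$. On $\mathcal E$,

$$f+\lambda\sigma/\Lambda>\gamma\lambda\sigma/\Lambda>\gamma\eta .$$

By (A.3),

$$\mu_0(\mathcal E\mid x_H)\le e^{\lambda^2/2+\lambda^{3/2}}\mu_0(q>0\mid x_H)+K_{\gamma\eta}/\lambda .$$

Together, these values of $x_H$ contribute at most $e^{-\gamma\ell+\lambda^{3/2}}+K_{\gamma\eta}/\lambda=o(1)$. Thus $\mu_0(\mathcal E)\le\gamma+o(1)$. Substitute this in (A.7) and let $\gamma\downarrow0$. ∎

### A.4 Proof of Theorem 1

By passing to subsequences, we may assume that $N/\{2p\log(p/d)\}\to\kappa\in[0,\infty]$.

*Upper bound.* Suppose $\kappa<\infty$, since otherwise there is nothing to prove. Given a procedure of size $d$, choose $\alpha$ with $P_0(\alpha\in\widehat{\mathcal D})\le d/p$, and let $Q$ be one of its $J$ statistics for $\alpha$.

Condition on $\mathcal Z_\alpha$ and $(|X_{i\alpha}|)_i$. Under $P_0$, the vector $x=(\xi_{i\alpha})_i$ remains uniform. Each summand of $Q$ depends on at most $r$ coordinates of $x$, so $Q=q(x)$ with $q\in\mathcal P_r$. Put $v_\beta=(\xi_{i\beta})_i$. By (2.1),

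$$P_0(Q>0)=E_0\,\mu_0(q>0),\qquad P_{\alpha\beta}(Q>0)=E_0\,\mu_\beta(q>0).\tag{A.8}$$

Fix $\kappa'>\kappa$, and set

$$L=\min\{\log(p/d),(r+1)\log n\},\qquad\ell=L-\sqrt L,\qquad m=\lfloor N/(2\kappa'L)\rfloor .$$

For large $n$, $m\le p-1$. If $L=\log(p/d)$, this follows from $\kappa'>\kappa$. Otherwise it follows from $p>n^{r+1}$. Choose any $m$ indices $\beta\ne\alpha$.

By (A.8) and Markov's inequality, $\mu_0(q>0)\le e^{-\ell}$ with $P_0$-probability at least $1-e^{-\sqrt L}$. Under $P_0$, the $v_\beta$ are i.i.d. uniform and independent of the outcomes, and $n^{-1}\sum_i\theta_i^2\to I$ almost surely. Apply Proposition 1 conditionally on the outcomes. Bounded convergence gives

$$\frac1m\sum_\beta P_{\alpha\beta}(Q>0)=E_0\,\bar\mu(q>0)\le\kappa'+o(1).$$

Summing over the $J$ statistics and letting $\kappa'\downarrow\kappa$ yields $\limsup\pi_{r,J}\le J\kappa$.

*Attainment.* We may assume $\kappa>0$. If $\kappa=\infty$, discard subjects so that the limit becomes one. Thus we may assume $0<\kappa<\infty$, in which case $p=o(n^r)$ and $n^r/p=O(\log n)$.

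Use the procedure of Section 3.2 with fixed $b<\min(1,J\kappa)$. Work under $P_{\alpha\beta}$, conditionally on $\beta\in\mathcal N_{\alpha,j}$. Write $U=U_{\alpha,j}$ and $m=|\mathcal N_{\alpha,j}|=\{1+o_P(1)\}bp/J$.

The variables $\theta_i\xi_{i\alpha}\xi_{i\beta}$ are bounded and i.i.d. with mean $I$. By the law of large numbers for U-statistics, the summand of $U$ belonging to $\beta$ is $\{1+o_P(1)\}N$. The other summands are centered and uncorrelated, with total variance at most $pn^r=o(N^2)$. Hence $U=\{1+o_P(1)\}N$.

To bound the threshold, regard $U$ as a polynomial in $x$. Its coefficient at an $r$-set $A$ is $\Xi_A\prod_{i\in A}\theta_i$, where

$$\Xi_A=\sum_{\beta'\in\mathcal N_{\alpha,j}}\prod_{i\in A}\xi_{i\beta'}.$$

The law of $\mathcal Z_\alpha$ is the same under $P_{\alpha\beta}$ and $P_0$. Expanding the square and separating equal from unequal indices $\beta'$ gives

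$$\|U\|^2=m\,e_r(\theta_1^2,\dots,\theta_n^2)+O_P(mn^{r/2})=\{1+o_P(1)\}mN.$$

For the matrices $M_s$ of $U$, the terms of $\operatorname{tr}(M_sM_s^\top)^2$ are indexed by $A,A',B,B'$ with $(A\cup A')\cap(B\cup B')=\emptyset$. Given $\mathcal N_{\alpha,j}$, independence of the columns implies

$$0\le E(\Xi_{A\cup B}\Xi_{A'\cup B}\Xi_{A'\cup B'}\Xi_{A\cup B'})\le m+3m^2\,\mathbf 1(A=A'\text{ or }B=B').$$

Therefore $\|U\|_*^4=O_P(mn^{2r}+m^2n^{2r-1})$, and $\|U\|_*/\|U\|=O_P(n^{-1/4})$.

Apply (A.2) to $U/\|U\|$ with $\lambda^2=2\log(4Jp/d)=O(\log n)$. With probability tending to one,

$$t_{\alpha,j}\le\lambda\|U\|=\Big\{\sqrt{b/(J\kappa)}+o_P(1)\Big\}N,$$

which is smaller than the observed $U$. The same holds with $\alpha$ and $\beta$ exchanged. Since $\Pr(W_{\alpha\beta}\le b)=b$, both are retained with probability at least $b-o(1)$. By symmetry, this probability is the same for all pairs. Let $b\uparrow\min(1,J\kappa)$. ∎

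### A.5 Proof of Theorem 2

For a complete-case statistic, the signs $\xi_{i\beta}$ with $\delta_i=0$ can be integrated out of (2.1). Thus (A.8) holds with $\delta_i\theta_i$ in place of $\theta_i$. Conversely, the procedure of Section 3.2 with weights $\delta_i\theta_i$ is complete-case, and $E_{\alpha\beta}(\delta\theta\xi_\alpha\xi_\beta)=I_1$. Both parts of Section A.4 therefore apply with $I_1$ in place of $I$.

For (4.2), write $dF_\pm=(1\pm\vartheta)\,dF$, and put $\bar F(c)=P_0(Y\ge c)$ and $B(c)=\int_{y<c}\vartheta\,dF$. Then $\theta(y,1)=\vartheta(y)$ and $\theta(c,0)=-B(c)/\bar F(c)$. Hence

$$I_1=E\int_{y<C}\vartheta^2\,dF,\qquad I-I_1=E\{B(C)^2/\bar F(C)\}.$$

By the Cauchy–Schwarz inequality, $B(c)^2\le\{1-\bar F(c)\}\int_{y<c}\vartheta^2dF$. Since $\bar F(C)\ge\tau$, we obtain $I-I_1\le(\tau^{-1}-1)I_1$.

For equality, take $C=t_0$, with $\vartheta=\tau$ on $(0,t_0)$ and $\vartheta=\tau-1$ on $[t_0,\infty)$. Then $\int\vartheta\,dF=0$, $I=\tau(1-\tau)$ and $I_1=\tau^2(1-\tau)$. ∎

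### A.6 Proof of Theorem 3

Choose $\alpha$ as in Section A.4, and condition on the outcomes and $(|X_{i\alpha}|)_i$. The $\omega_s$ in (3.1) become fixed functions of $x$. The sets $\{\sum_s\omega_sq_s>0\}$ with $q_s\in\mathcal P_r$ form a family that does not depend on the $v_\beta$. By (F3), its VC dimension is at most an absolute constant times $SD_r$. The identities (A.8) hold for these statistics too. Lemma 1 with $m=p-1$, summed over the stages, gives (4.3).

For the remaining claims, monotonicity in $r$ lets us take $r=\lfloor(1-\epsilon)r_*\rfloor$ and $r=\lceil(1+\epsilon)r_*\rceil$, respectively. In both cases $r=n^{a+o(1)}$. In the first case,
$$D_r\le(en/r)^r=p^{1-\epsilon+o(1)},$$
so the right side of (4.3) tends to zero.

In the second case, take disjoint groups $B_1,\dots,B_r$ of $n_0=\lfloor n/r\rfloor=n^{1-a+o(1)}$ subjects. Put

$$U_\alpha=\sum_{\beta'\ne\alpha}\ \prod_{u=1}^r\ \sum_{i\in B_u}\theta_i\xi_{i\alpha}\xi_{i\beta'}.$$

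Let $k=\max(2,\lceil r^{-1}\log p\rceil)=O(\log n)$. Retain $\alpha$ if $U_\alpha>e^rk^{r/2}\|U_\alpha\|$, where the norm is that of $U_\alpha$ as a polynomial in $x$. This procedure has order $r$. By (F1) and Markov's inequality, it retains each predictor under $P_0$ with probability at most $e^{-rk}\le1/p$, so it has size $d$.

Under $P_{\alpha\beta}$, Hoeffding's inequality shows that the summand belonging to $\beta$ is at least $(n_0I/2)^r$, except with probability at most $re^{-n_0I^2/8}\to0$. Both $\|U_\alpha\|$ and the sum of the other summands have second moment at most $pn_0^r$. Finally,

$$\log\frac{(n_0I/2)^r}{e^rk^{r/2}\sqrt{pn_0^r}}=\frac r2\log n_0-\frac12\log p-O(r\log\log n)=\Big\{\frac\epsilon2+o(1)\Big\}\log p\to\infty .$$

Thus $\alpha$, and likewise $\beta$, is retained with probability tending to one. ∎

## References

Anthony, M. and Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

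Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability* **44**, 2479–2506.

Barnfield, N., Kim, J., Nichani, E., Lee, J. D. and Lu, Y. M. (2026). Sharp capacity thresholds in linear associative memory: From top-1 retrieval to tail-average learning. *arXiv*:2605.05189.

Bogacz, R., Brown, M. W. and Giraud-Carrier, C. (2001). Model of familiarity discrimination in the perirhinal cortex. *Journal of Computational Neuroscience* **10**, 5–23.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* **8**, 233–248.

Chen, L. H. Y., Fang, X. and Shao, Q.-M. (2013). From Stein identities to moderate deviations. *Annals of Probability* **41**, 262–293.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers* **14**, 326–334.

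De, A. and Servedio, R. A. (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. In *Proceedings of the 46th ACM Symposium on Theory of Computing*.

Diakonikolas, I., Kane, D. M., Liu, S. and Pittas, T. (2025). PTF testing lower bounds for non-Gaussian component analysis. *arXiv*:2511.19398.

Diakonikolas, I., Servedio, R. A., Tan, L.-Y. and Wan, A. (2014). A regularity lemma and low-weight approximators for low-degree polynomial threshold functions. *Theory of Computing* **10**, 27–53.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society: Series B* **70**, 849–911.

Gardner, E. (1988). The space of interactions in neural network models. *Journal of Physics A* **21**, 257–270.

Giorlandino, A., Goldt, S. and Maillard, A. (2026). Factual recall in linear associative memories: Sharp asymptotics and mechanistic insights. *arXiv*:2605.10795.

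Han, Q. and Shen, Y. (2021). Generalized kernel distance covariance in high dimensions: Non-null CLTs and power universality. *arXiv*:2106.07725.

Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. *arXiv*:1907.11636.

Li, R., Zhong, W. and Zhu, L. (2012). Feature screening via distance correlation learning. *Journal of the American Statistical Association* **107**, 1129–1139.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics* **171**, 295–341.

Nourdin, I., Peccati, G. and Reinert, G. (2010). Stein's method and stochastic analysis of Rademacher functionals. *Electronic Journal of Probability* **15**, 1703–1742.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

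Ramdas, A., Reddi, S. J., Póczos, B., Singh, A. and Wasserman, L. (2015). On the decreasing power of kernel and distance based nonparametric hypothesis tests in high dimensions. In *Proceedings of the 29th AAAI Conference on Artificial Intelligence*.

Vershynin, R. (2018). *High-Dimensional Probability*. 1st Edition. Cambridge University Press.

Xu, N., Liu, F. and Sutherland, D. J. (2024). Learning representations for independence testing. *arXiv*:2409.06890.

Yang, B., Yin, X. and Zhang, N. (2019). Sufficient variable selection using independence measures for continuous response. *Journal of Multivariate Analysis* **173**, 480–493.

Yang, B., Yuan, Q. and Yin, X. Sufficient variable screening for ultrahigh-dimensional right censored data via independence measures. *Statistica Sinica*, preprint SS-2021-0250, doi:10.5705/ss.202021.0250.

Zhu, C., Zhang, X., Yao, S. and Shao, X. (2020). Distance-based and RKHS-based dependence metrics in high dimension. *Annals of Statistics* **48**, 3366–3394.
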